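\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Ex}{\mathbb{E}}

\title{Sum Estimation via Two Vector Similarity Searches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel density estimates, softmax normalizing constants and the number of points in a ball are all sums, over $n$ vectors, of a monotone function of the similarity to a query. Mussmann et al.\ (2026) estimate such a sum to relative error $\cO(\sqrt{\log(1/\delta)/k})$, with probability $1-\delta$, from $\cO(k\log n)$ retrieved vectors. Later work lowered the count to $\cO(k+\log n)$ at constant confidence, and removed the dependence on $n$ for exponential kernels. We remove it for every monotone kernel: two inner product searches, returning $k$ vectors each, give an unbiased estimate with the same error rate. The second search runs on $2n$ rescaled copies of the data, in expectation, with $\cO(\log n)$ extra coordinates. This index is built before the kernel and the accuracy are known. For methods that rescale and pad the data, we determine the optimal number of retrieved vectors, up to a constant factor, for any positive number of extra coordinates. In particular, $\Omega(\log n)$ extra coordinates are necessary for a count that is independent of $n$.
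\end{abstract}

\section{Introduction}
\label{sec:intro}

Large collections of images, text and other objects are routinely stored as embeddings behind a vector similarity search index. The index finds the few vectors most similar to a query, but many quantities of interest depend on the whole collection. Examples are a kernel density estimate (KDE), the denominator of a softmax, and the number of vectors within a given distance. It is natural to ask how many vectors must be retrieved to estimate such a sum.

For $n$ vectors and fixed accuracy, the first answer was $\cO(\sqrt n)$ \citep{uai2017,karppa2022}. \citet{source} reduced this to $\cO(\log n)$ by splitting the data into random levels and retrieving the top $k$ vectors of each. Their main theorem bounds the relative error by $\cO(\sqrt{\log(1/\delta)/k})$ with probability $1-\delta$, provided $k=\Omega(\log(1/\delta)+\log\log n)$.

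The strongest results we know of are those of \citet{zharkov2026}. With $T$ adaptively searched indices, they reach error $\epsilon$ at constant confidence from $\cO(T+n^{1/(T+1)}\epsilon^{-2+2/(T+1)})$ vectors. This is $\cO(\epsilon^{-2}+\log n)$ for $T\approx\log n$, and of order $\log n/\log\log n$ for fixed $\epsilon$ and the best $T$. For the softmax kernel, they also show that appending one coordinate to the vectors brings the count to $\cO(\epsilon^{-2})$. That construction relies on the identity $e^{a+b}=e^ae^b$. It extends to the Gaussian kernel, but not to counting or to the Cauchy, Mat\'ern or Epanechnikov kernels.

In this work, we obtain a count independent of $n$ for all monotone kernels with one data structure. Up to a factor of two, the relevant part of any such kernel is a sum of $\cO(\log n)$ step functions whose relative heights are known in advance. We can therefore sample copies of the data for each step before seeing the kernel. The query supplies the positions of the steps through extra coordinates, and rescaling the copies makes a single search return a random sample from all steps at once. Table~\ref{tab:compare} compares the bounds.

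\begin{table}[h]
\centering
\caption{Cost of relative error $\epsilon$ with probability $1-\delta$, where $\kappa=\epsilon^{-2}\log(1/\delta)$.}
\label{tab:compare}
\small
\begin{tabular}{lllll}
\toprule
Method & Kernel & Extra coordinates & Indices & Retrieved vectors\\
\midrule
\citet{source} & any & $0$ & $\cO(\log n)$ & $\cO((\kappa+\log\log n)\log n)$\\
\citet{zharkov2026} & any & $0$ & $\cO(\log n)$ & $\cO(\epsilon^{-2}+\log n)$, $\delta=1/3$\\
\citet{zharkov2026} & exponential & $1$ & $1$ & $\cO(\epsilon^{-2})$, $\delta=1/3$\\
Theorem~\ref{thm:main} & any monotone & $\cO(\log n)$ & $2$ & $\cO(\kappa)$\\
\bottomrule
\end{tabular}
\end{table}

We make the following contributions:
\begin{itemize}
\item Give an unbiased estimator that makes two searches and retrieves $2k$ vectors, for any monotone kernel specified at query time.
\item Prove a high-probability error bound in which neither the bound nor the condition on $k$ involves $n$.
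\item Show that for methods that rescale the data and add $D\ge1$ coordinates, the optimal count is $\Theta(\kappa+L/\log(2+L/\kappa))$, where $L=\log n/(D+1)$. The lower bound also holds for $D=0$, so the dependence on $n$ cannot be removed by indexing subsets of the original vectors.
\end{itemize}
Section~\ref{sec:setting} fixes the model, and Section~\ref{sec:method} gives the algorithm and its analysis. Sections~\ref{sec:related} and~\ref{sec:discussion} cover earlier work and limitations. The lower bound is proved in Appendix~\ref{app:lower}.

\section{Setting}
\label{sec:setting}

The data is a set $X\subset\mathbb{Z}^d$ of $n\ge2$ vectors. A query consists of a vector $q\in\mathbb{Z}^d$ and a nondecreasing function $g:\mathbb{Z}\to[0,\infty)$, the kernel. We wish to estimate
\[
F=\sum_{x\in X}f(x),\qquad f(x)=g(\ip xq).
\]
Integer coordinates represent data of finite precision. We assume that an integer $M$ with $|\ip xq|\le M$ is known in advance. Our error bounds and retrieval counts do not depend on $M$. Probabilities are over the construction of the index, for a fixed query, and $\log$ is the natural logarithm.

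The setting includes every nonincreasing function of Euclidean distance. Indeed, the vectors $(2x,\|x\|^2)$ and $(q,-1)$ have inner product $\|q\|^2-\|x-q\|^2$, and $g$ may depend on $q$. Thus it covers all three tasks of \citet{source}, with the bandwidth, temperature or radius chosen at query time.

We use exact inner product search as a black box. An index on a finite collection $Y$ answers a call $\Top_k(Y,u)$ with the $\min(k,|Y|)$ members $y$ of largest score $\ip yu$, in order. Ties are broken by a fixed ordering of $Y$, and the call is charged $k$ retrieved vectors. As in \citet{mussmann2016} and \citet[Theorem 5]{zharkov2026}, the stored vectors may be transformed copies of the data. Retrieving a copy of $x$ lets us evaluate $\ip xq$.

\section{Method \& Analysis}
\label{sec:method}

Fix a query and let $f_1\ge\dots\ge f_n$ be the values of $f$. The construction has a parameter $B\ge2$. The main result uses $B=2$, and larger values are needed only in Section~\ref{sec:optimal}.

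\subsection{Index of rescaled copies}

Let $J=\lceil\log_Bn\rceil$ and $\gamma=B/(B-1)$. Define the probabilities $\rho_j=B^{-j}$ for $0\le j<J$ and $\rho_J=\gamma B^{-J}$. They satisfy $\rho_0=1$ and $\sum_{j=i}^J\rho_j=\gamma B^{-i}$.

Each $x\in X$ has \emph{copies} $(x,0),\dots,(x,J)$. Each copy independently receives a \emph{level} $\ell(x,j)\in\{0,1,2,\dots\}$ with
\begin{align}
\label{eq:levels}
\Pr(\ell(x,j)>m)=\rho_j2^{-m},\qquad m=0,1,2,\dots
\end{align}
Let $A$ be the smallest power of two above $2M+1$, and let $e_0,\dots,e_J$ be the standard basis of $\mathbb{Z}^{J+1}$. We build one index on $X$ and another on
\[
Y=\left\{A^{\ell(x,j)}\,(x,e_j):\ \ell(x,j)\ge1\right\}\subset\mathbb{Z}^{d+J+1}.
\]
Copies of level $0$ are not stored, so $\Ex|Y|=\gamma n\le2n$. Nothing here depends on $g$ or $k$.

Given thresholds $t=(t_0,\dots,t_J)$, call the copy $(x,j)$ \emph{active} if $\ip xq>t_j$.

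\begin{proposition}
\label{prop:search}
Suppose the $t_j$ are integers with $t_j\ge-M-1$, and at least $k$ active copies have positive level. Then $\Top_k(Y,(q,-t))$ consists of $k$ active copies, and no other active copy has a higher level than any of them.
\end{proposition}
\begin{proof}
A stored copy $(x,j)$ of level $\ell$ has score $A^\ell(\ip xq-t_j)$. For an inactive copy this is at most $0$. For an active copy, $1\le\ip xq-t_j\le2M+1<A$, so the score lies in $[A^\ell,A^{\ell+1})$.
\end{proof}

\subsection{Constructing the estimate}

The first call is $\Top_k(X,q)$, with $k\ge2$. If $n\le k$ or $f_k=0$, it gives $F$ exactly, so assume that $n>k$ and $v=f_k>0$. Define
\[
h(x)=\min(f(x),v),\qquad H=\sum_{x\in X}h(x).
\]
The difference $F-H=\sum_{i\le k}(f_i-v)$ is now known, and it remains to estimate $H$.

We choose the thresholds
\begin{align}
\label{eq:thresholds}
t_j=\min\{s\in\{-M,\dots,M\}:g(s)>vB^{-j-1}\}-1\quad(j<J),\qquad t_J=-M-1.
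\end{align}
The minimum exists because $g$ takes the value $v$ on this range. It can be found by binary search without touching the data, and it does not depend on the levels.

For $j<J$, the copy $(x,j)$ is active exactly when $f(x)>vB^{-j-1}$, and $(x,J)$ is always active. Hence the active copies of $x$ are those with $j\ge j(x)$, for an index $j(x)$ determined by $f(x)$ and $v$. Put
\[
w(x)=\sum_{j\ge j(x)}\rho_j=\gamma B^{-j(x)},\qquad c(x)=\frac{h(x)}{w(x)}.
\]
Let $S_m$ be the set of active copies of level above $m$, and let
\[
Z_m=2^m\sum_{(x,j)\in S_m}c(x).
\]
By Equation~\ref{eq:levels}, $\Ex Z_m=\sum_xw(x)c(x)=H$ for every $m\ge0$.

Let $\tau$ be the $k$th largest level among the active copies. The top $k$ objects have $j(x)=0$, and their copies $(x,0)$ are always stored. So Proposition~\ref{prop:search} applies, and one call on $Y$ reveals both $\tau$ and $S_\tau$. Our estimate is $E=(F-H)+Z_\tau$, as computed by Algorithm~\ref{alg:main}.

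\begin{algorithm}[h]
\caption{Two-Search Estimate}
\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} indices on $X$ and $Y$, query $q$, kernel $g$, integer $k\ge2$
\STATE Call $\Top_k(X,q)$ and evaluate $f$ on the result
\IF{$n\le k$ or $f_k=0$}
\RETURN the sum of these values
\ENDIF
\STATE $v\leftarrow f_k$; compute $t$ from Equation~\ref{eq:thresholds}
\STATE $U\leftarrow\Top_k(Y,(q,-t))$
\STATE $\tau\leftarrow$ the smallest level in $U$
\RETURN $E=\sum_{i\le k}(f_i-v)+2^\tau\sum_{(x,j)\in U:\ \ell(x,j)>\tau}c(x)$
\end{algorithmic}
\end{algorithm}

Although $\tau$ is random, it introduces no bias. The proof is the conditioning argument used for priority sampling \citep{duffield2007}.

\begin{proposition}
\label{prop:unbiased}
$\Ex[E]=F$.
\end{proposition}
\begin{proof}
Fix an active copy $y=(x,j)$, and let $\tau_y$ be the $(k-1)$th largest level among the other active copies. If $\ell(y)>\tau_y$, then $\tau=\tau_y$ and $y\in S_\tau$. Otherwise at least $k$ active copies have level at least $\ell(y)$, so $y\notin S_\tau$. Since $\tau_y$ is independent of $\ell(y)$,
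\[
\Ex\big[2^\tau\mathbf 1[y\in S_\tau]\big]=\Ex\big[2^{\tau_y}\rho_j2^{-\tau_y}\big]=\rho_j.
\]
Multiplying by $c(x)$ and summing over active copies gives $\Ex Z_\tau=H$.
\end{proof}

\subsection{High probability bound}

We can now state the main result.

\begin{theorem}
\label{thm:main}
Let $\delta\in(0,1)$ and $k\ge8\log(3/\delta)$, and put $b=k-1-\sqrt{2k\log(3/\delta)}$. For every $n$, every $q$ and every nondecreasing kernel $g\ge0$, Algorithm~\ref{alg:main} makes at most two calls and retrieves at most $2k$ vectors. With probability at least $1-\delta$,
\begin{align}
\label{eq:main}
|E-F|\le H\left((B+1)\sqrt{\frac{\log(3/\delta)}{Bb}}+\frac{2B\log(3/\delta)}{3b}\right).
\end{align}
In particular, since $H\le F$ and $b\ge k/4$, the relative error for $B=2$ is at most
\[
\sqrt{\frac{9\log(3/\delta)}{2b}}+\frac{4\log(3/\delta)}{3b}=\cO\left(\sqrt{\frac{\log(3/\delta)}{k}}\right).
\]
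\end{theorem}

For comparison, \citet{source} guarantee error $0.1631$ at $\delta=0.05$ and $n=10^7$ by taking $200$ vectors per level, about $3{,}300$ in total. With $k=850$, Theorem~\ref{thm:main} guarantees error $0.1623$ from $1{,}700$ vectors, whatever the value of $n$. The bound improves further when a few objects dominate the sum, since $H$ is then much smaller than $F$.

\begin{proof}
We may assume $n>k$ and $v>0$, as the output is otherwise exact. We first collect some deterministic estimates. Let
\[
\bar c=v/\gamma,\qquad W=\sum_{x:\,j(x)<J}w(x),\qquad Q=\sum_{x\in X}w(x)c(x)^2 .
\]

\begin{lemma}
\label{lem:det}
We have $c(x)\le\bar c$ for all $x$, and
\[
W\ge k,\qquad\sum_{x\in X}w(x)\le\left(1+\frac1k\right)W,\qquad\bar cW\le BH,\qquad QW\le\frac{(B+1)^2}{4B}H^2 .
\]
\end{lemma}
\begin{proof}
If $j(x)\ge1$, the copy $(x,j(x)-1)$ is inactive, so $h(x)\le vB^{-j(x)}$. This inequality also holds when $j(x)=0$. Thus $c(x)\le\bar c$. If $j(x)<J$, then $h(x)>vB^{-j(x)-1}$, so $c(x)>\bar c/B$. Summing with weights $w(x)$ gives $\bar cW\le BH$.

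The top $k$ objects contribute $\gamma k$ to $W$. The objects with $j(x)=J$ have total weight at most $n\gamma B^{-J}\le\gamma$. These two facts give the first two displayed inequalities.

For the last one we follow the usual proof of the Kantorovich inequality. If $j(x)<J$, expanding $(\bar c-c(x))(c(x)-\bar c/B)\ge0$ gives $c(x)^2+\bar c^2/B\le(1+1/B)\bar c\,c(x)$. If $j(x)=J$, we still have $c(x)^2\le(1+1/B)\bar c\,c(x)$. Summing with weights $w(x)$,
\[
2\bar c\sqrt{QW/B}\le Q+\bar c^2W/B\le(1+1/B)\bar cH.
\]
Squaring proves the claim.
\end{proof}

Next we bound $\tau$. Let $m_0$ be the smallest integer with $2^{-m_0}W\le b$. Then $2^{m_0}<2W/b$, and $m_0\ge1$ because $W\ge k>b$. The size of $S_{m_0}$ is a sum of independent indicators. By Lemma~\ref{lem:det}, its mean satisfies
\[
\mu\le(1+1/k)b\le k-\sqrt{2k\log(3/\delta)}.
\]
The Chernoff bound therefore gives
\begin{align}
\label{eq:tau}
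\Pr(\tau>m_0)=\Pr(|S_{m_0}|\ge k)\le\exp\left(-\frac{(k-\mu)^2}{2k}\right)\le\frac\delta3 .
\end{align}

It remains to control $Z_0,\dots,Z_{m_0}$ simultaneously, without a union bound over levels.

\begin{lemma}
\label{lem:max}
Let $V=2^{m_0}Q$ and $R=2^{m_0}\bar c$. For every $s>0$,
\[
\Pr\left(\max_{0\le m\le m_0}|Z_m-H|>\sqrt{2Vs}+\frac{Rs}3\right)\le2e^{-s}.
\]
\end{lemma}
\begin{proof}
The variable $Z_{m_0}$ is a sum of independent terms in $[0,R]$ whose second moments add up to $V$. For such a sum, Bernstein's inequality \citep[Theorem 2.10]{blm2013} states that
\[
\log\Ex\, e^{\pm\lambda(Z_{m_0}-H)}\le\psi(\lambda):=\frac{V\lambda^2}{2(1-R\lambda/3)},\qquad0<\lambda<3/R.
\]
Given $S_0,\dots,S_m$, each member of $S_m$ lies in $S_{m+1}$ with probability $1/2$. Hence $(Z_m)$ is a martingale, and $e^{\pm\lambda(Z_m-H)}$ is a nonnegative submartingale. For each sign, Doob's maximal inequality gives $\Pr(\max_{m\le m_0}\pm(Z_m-H)>a)\le e^{\psi(\lambda)-\lambda a}$. When $a=\sqrt{2Vs}+Rs/3$, the infimum of the exponent over $\lambda$ is $-s$ \citep[Section 2.4]{blm2013}.
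\end{proof}

Lemma~\ref{lem:det} and $2^{m_0}<2W/b$ yield
\[
V\le\frac{(B+1)^2H^2}{2Bb},\qquad R\le\frac{2BH}b.
\]
Apply Lemma~\ref{lem:max} with $s=\log(3/\delta)$ and combine it with Equation~\ref{eq:tau}. Since $E-F=Z_\tau-H$, Equation~\ref{eq:main} holds with probability at least $1-\delta$.
\end{proof}

\subsection{Fewer extra coordinates}

Extra coordinates can be exchanged for extra calls. Part (b) below uses no extra coordinates, and runs on the data structure of \citet{source} for an arbitrary function $f$. It is a high-probability form of the adaptive algorithm of \citet{zharkov2026}, whose doubling step we use in both parts.

\begin{proposition}
\label{prop:fewer}
(a) For any $D\ge1$, the estimate $E$ can be computed from indices in dimension $d+D$ by retrieving at most $5k+\lceil(J+1)/D\rceil$ vectors.

(b) Let $f\ge0$ be arbitrary. Suppose each $x$ has an independent level $\ell(x)\ge1$ with $\Pr(\ell(x)=\ell)=2^{-\ell}$, and each of the $\Lambda$ nonempty levels has a top-$k$ oracle for $f$. Then an unbiased estimate satisfying the error bound of Theorem~\ref{thm:main} with $B=2$ can be computed from at most $8k+2\Lambda$ retrieved objects.
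\end{proposition}
\begin{proof}
The top $k$ members of a union of $T$ indices can be found at cost $4k+T$. Start with a top-$1$ call to each index, and repeatedly output the best unused member seen. Whenever the answer from an index is used up, repeat its call with twice the size. An index that supplies $a\ge1$ outputs receives calls of size at most $2a$, and so of total size at most $4a$. Any other index costs $1$.

(a) Split $\{0,\dots,J\}$ into $T=\lceil(J+1)/D\rceil$ groups of size at most $D$. Index the copies of each group separately, keeping only that group's extra coordinates. All scores are unchanged, so merging reproduces the second call.

(b) One merge finds $f_1,\dots,f_k$. Define $j(x)$ from $f(x)$ and $v$ as before, with $B=2$. Treat $x$ as a single active copy of level $\max(0,\ell(x)-j(x))$, and put $w(x)=2^{-j(x)}$. These levels are independent, and each exceeds $m\ge0$ with probability $w(x)2^{-m}$. Within one index they are nondecreasing in $f(x)$, so a second merge finds $\tau$ and $S_\tau$. The proofs of Proposition~\ref{prop:unbiased} and Theorem~\ref{thm:main} now apply with $w(x)$ in place of $\rho_j$ and $1$ in place of $\gamma$.
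\end{proof}

\subsection{Matching lower bound}
\label{sec:optimal}

A \emph{$D$-scheme} uses $X$ and random bits to build any number of indices. Each stored vector has the form $(ax,u)$, with $x\in X$, $a\in\mathbb{R}$ and $u\in\mathbb{R}^D$. Given $g$, the scheme makes adaptive calls with vectors $(\alpha q,\theta)$, choosing $\alpha\in\mathbb{R}$ and $\theta\in\mathbb{R}^D$ for each call. It learns about $q$ only from the identities of the retrieved vectors and their values $\ip xq$. Its \emph{cost} is the worst-case total size of its calls. It is \emph{$(\epsilon,\delta)$-accurate} if, for every query, its output is within $\epsilon F$ of $F$ with probability at least $1-\delta$.

A direct evaluation of $\ip xq$ is a call to an index with one member. Methods that index subsets of $X$ are $0$-schemes, and Algorithm~\ref{alg:main} is a $(J+1)$-scheme.

\begin{theorem}
\label{thm:optimal}
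Let $0<\epsilon\le1/20$, $0<\delta\le1/64$, $\kappa=\epsilon^{-2}\log(1/\delta)$ and $n\ge7\kappa$. Put
\[
L=\frac{\log n}{D+1},\qquad K^*=\kappa+\frac{L}{\log(2+L/\kappa)}.
\]
(a) For every $D\ge1$ and every $X$, there is an $(\epsilon,\delta)$-accurate $D$-scheme of cost $\cO(K^*)$. It stores at most $3n$ vectors in expectation and $\cO(n\log n)$ always.

(b) Let $D\ge0$, $N\ge n$ and $M\ge N^3$, and let $X$ be the standard basis of $\mathbb{Z}^n$. Every $(\epsilon,\delta)$-accurate $D$-scheme that stores at most $N$ vectors has cost $\Omega(K^*)$.
\end{theorem}

Thus the count $\cO(\kappa)$ given by Theorem~\ref{thm:main} is optimal in this class, however many coordinates are added. At fixed accuracy, a cost independent of $n$ requires $D=\Omega(\log n)$. In particular, the one-coordinate construction for softmax has no analogue in this class that serves all monotone kernels.

\begin{proof}
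For (a), take $B=\max(2,\sqrt{L/\kappa})$. By Theorem~\ref{thm:main}, some $k=\cO(B\kappa)$ gives error $\epsilon$. Proposition~\ref{prop:fewer}(a) then has cost $\cO(B\kappa+L/\log B)$. This is $\cO(K^*)$, because $\log B=\Omega(\log(2+L/\kappa))$ and $\sqrt y=\cO(1+y/\log(2+y))$. Part (b) is proved in Appendix~\ref{app:lower}.
\end{proof}

\section{Related Work}
\label{sec:related}

\paragraph{Searching subsets of the data}
\citet{uai2017} and \citet{karppa2022} add up the largest terms exactly and sample the others, and our first call plays the same role. Our geometric levels and the use of Bernstein's inequality follow \citet{source}, whose estimator is a close relative of the historic inverse probability estimator of \citet{cohen2015}. \citet{zharkov2026} recast these methods as priority sampling. Their bucketing algorithm is stated for attention, but it needs only sorted access to the weights, which is why Table~\ref{tab:compare} credits it with arbitrary kernels. Sampling each geometric range of kernel values at its own rate is an idea found in \citet{charikar2020}.

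\paragraph{Searching transformed vectors}
\citet{mussmann2016} append Gumbel variables to the data in order to sample from log-linear models and estimate their normalizing constants. \citet{zharkov2026} and \citet{li2026} use perturbed scores for attention. In these methods the noise is added to the inner product, which corresponds to multiplying the weight only for an exponential kernel. In ours, the noise multiplies the margin over a threshold.

\paragraph{Sampling by priority}
\citet{alon2005} showed that one random priority order on items of known weight supports estimates of the weight of any subset. Keeping the items above a power-of-two cutoff goes back to Wegman's adaptive sampling \citep{flajolet1990}. \citet{kaplan2011} count points in a halfspace by finding its first point in a random order, using dedicated low-dimensional structures. Encoding an order by geometrically growing coefficients is a standard device. What we add is a reduction from weights that depend on the query to a halfspace subset of $\cO(n)$ presampled copies, which one ordinary search can read in priority order.

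\paragraph{Lower bounds}
\citet{zharkov2026} prove an $\Omega(\epsilon^{-2}+\log n/\log\log n)$ bound for attention, by way of signed sums, when only subsets of the data are indexed. Theorem~\ref{thm:optimal}(b) applies to nonnegative sums and allows rescaling and padding. Its first term is the counterpart of the sampling bound of \citet{canetti1995}. For the second term we use blocks of geometrically growing size and equal weight, as \citet{fu2011} does for sorted lists. The main new step is to show that a call with $D$ extra coordinates can test only $\cO(D)$ blocks without retrieving from them.

\section{Discussion}
\label{sec:discussion}

\paragraph{Limitations of the oracle model}
Our results count retrieved vectors and assume exact search. They do not give a running time independent of $n$: the searches take time, and forming the second query takes $\cO(\log n\log M)$ evaluations of $g$. The vectors in $Y$ have very unequal norms, which may be a poor fit for heuristic graph indices, and we have not run experiments. The lower bound covers $D$-schemes with the kernel given at query time. It does not cover arbitrary transformations of the data, or indices designed for one kernel.

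\paragraph{Opportunity for implementation}
Each vector of $Y$ has only one nonzero extra coordinate, so a score still takes $\cO(d)$ operations. Since $A$ is a power of two, rescaling changes only floating-point exponents. For inner products of signed $8$-bit vectors in dimension $1000$, we have $A=2^{25}$, and all scores up to level $39$ are computed exactly in double precision. For $n=10^7$, a higher level occurs with probability below $10^{-4}$.

\appendix

\section{Proof of the lower bound}
\label{app:lower}

We prove Theorem~\ref{thm:optimal}(b). Fix an $(\epsilon,\delta)$-accurate $D$-scheme of cost $K$. Since $X$ is the standard basis, we may choose the integers $\ip xq\in[-M,M]$ freely. The \emph{transcript} $\Pi$ of a run is its sequence of calls and answers, including the values $\ip xq$ of the retrieved vectors.

\subsection{Counting sensitive bits}

Both hard distributions have the following form. There are disjoint \emph{parts} $1,\dots,P$ of $X$ and a random variable $\omega$, which includes the random bits of the scheme. The bits $z_1,\dots,z_P$ are $\mathrm{Bernoulli}(\beta)$ with $\beta\le1/2$, independent of each other and of $\omega$. The kernel and the inner products outside the parts depend only on $\omega$. The inner products in part $p$ depend only on $(\omega,z_p)$. Call $p$ \emph{sensitive} if flipping $z_p$ changes the transcript, and let $I$ be the expected number of sensitive parts.

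\begin{lemma}
\label{lem:sensitive}
Suppose $\beta P\ge3\kappa$ and $F=C(\phi\beta P+\sum_pz_p)$ for constants $C>0$ and $\phi\in[0,2]$. Then $I\ge\kappa/(800\beta)$.
\end{lemma}
\begin{proof}
We compare with the same construction when the bits have bias $\beta'=(1+10\epsilon)\beta\le3/4$. Let $\mu=\beta P$. By the Chernoff bound, $\sum_pz_p\le(1+\epsilon)\mu$ under $\beta$, and $\sum_pz_p\ge(1-\epsilon)(1+10\epsilon)\mu$ under $\beta'$, each with probability at least $1-\delta$. So, with probability at least $1-2\delta$ in each case, the output divided by $C\mu$ is
\[
\text{at most }(1+\epsilon)(\phi+1+\epsilon)\text{ under }\beta,\qquad
\text{at least }(1-\epsilon)\big(\phi+(1-\epsilon)(1+10\epsilon)\big)\text{ under }\beta'.
\]
The second number exceeds the first by $10\epsilon(1-\epsilon)^2-4\epsilon-2\epsilon\phi>0$. Hence a test based on $(\omega,\Pi)$ distinguishes the two cases with error probabilities summing to at most $4\delta$.

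Let $\Delta$ be the Kullback--Leibler divergence of the law of $(\omega,\Pi)$ under $\beta$ from its law under $\beta'$. The error probabilities of any test sum to at least $\frac12e^{-\Delta}$ \citep[Lemma 2.6]{tsybakov2009}. Therefore $\Delta\ge\log(1/(8\delta))\ge\frac12\log(1/\delta)$.

We now compute $\Delta$. Fix $\omega$ and a possible transcript. A vector $z$ produces this transcript exactly when, in every call, each returned vector has its recorded value and each other vector of that index ranks behind the last recorded answer. Each of these conditions involves at most one bit. The vectors $z$ that produce the transcript thus form a subcube, whose fixed coordinates are the sensitive parts. The log-likelihood ratio is consequently
\[
\sum_{p\text{ sensitive}}\log\frac{\Pr_\beta(z_p)}{\Pr_{\beta'}(z_p)}.
\]
Whether $p$ is sensitive does not depend on $z_p$. Taking expectations, and writing $\mathrm{kl}$ for the divergence between Bernoulli laws,
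\[
\Delta=I\cdot\mathrm{kl}(\beta\,\|\,\beta')\le I\,\frac{(\beta'-\beta)^2}{\beta'(1-\beta')}\le400\epsilon^2\beta I.
\]
The two bounds on $\Delta$ prove the lemma.
\end{proof}

To bound $I$ from above, let $G_p$ be the event that the run retrieves no vector made from part $p$. In any run, at most $K$ of these events fail. Let $\Pi_p$ be the transcript obtained when the oracle omits all vectors made from part $p$, where the scheme stops if it receives an impossible answer. Then $\Pi_p$ does not depend on the inner products in part $p$, and $\Pi=\Pi_p$ on $G_p$.

\subsection{The sampling term}

Take $P=\lceil6\kappa\rceil\le n$ parts with one object each, and $\beta=1/2$. The object in part $p$ has inner product $z_p$, all others have inner product $0$, and $g(s)=\mathbf 1[s\ge1]$. Then $F=\sum_pz_p$.

If $G_p$ holds for both values of $z_p$, then both transcripts equal $\Pi_p$ and $p$ is not sensitive. Hence $\Pr(p\text{ sensitive})\le2\Pr(G_p\text{ fails})$, which gives $I\le2K$. By Lemma~\ref{lem:sensitive},
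\begin{align}
\label{eq:first}
K\ge\kappa/800 .
\end{align}

\subsection{The dimension term}

If $L/\kappa<13$, then $K^*=\cO(\kappa)$ and Equation~\ref{eq:first} finishes the proof. Otherwise let $B$ be the largest integer with $9B\log B\le L/\kappa$. Then $B\ge2$ and $B\kappa=\Omega(K^*)$, so it suffices to show $K=\Omega(B\kappa)$.

Set $\beta=1/B$, $P=\lceil3B\kappa\rceil$, $r=2D+1$ and $m=Pr$. Since $m+1\le9B\kappa(D+1)$, we have $B^{m+1}\le n$. We can therefore choose disjoint \emph{blocks} $1,\dots,m$ in $X$, where block $i$ has $B^i$ objects. Each part is the union of $r$ consecutive blocks.

Let $\Gamma=5mN^2$. Independently for each $i\le m$, draw $\sigma_i$ uniformly from
\[
\{(m-i)\Gamma+2,\dots,(m-i+1)\Gamma+1\},
\]
and put $\sigma_{m+1}=1$. These integers are strictly decreasing. They are at most $6m^2N^2\le N^3\le M$, because $m\ge8$ and $N\ge2^{m+1}$. The kernel is
\[
g(s)=\max\{B^{-i}:\sigma_i\le s\}\quad(s\ge1),\qquad g(s)=0\quad(s\le0).
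\]
It is nondecreasing, with $g(\sigma_i)=B^{-i}$ and $g(\sigma_i-1)=B^{-i-1}$ for $i\le m$.

In each part $p$, independently select a uniformly random block $i_p$, and give its objects the inner product $\sigma_{i_p}-1+z_p$. All other objects have inner product $0$. The variable $\omega$ consists of $\sigma$, the selected blocks and the random bits of the scheme. Part $p$ contributes $1$ to $F$ if $z_p=1$, and $1/B$ otherwise. Thus $F=\beta P+(1-\beta)\sum_pz_p$, and Lemma~\ref{lem:sensitive} with $\phi=1/(1-\beta)$ gives
\begin{align}
\label{eq:Ilower}
I\ge B\kappa/800 .
\end{align}

We next show that one call can be tuned to only a few blocks. Fix the random bits of the scheme, and hence its indices. For a stored vector $y=(ax,u)$ with $a\ne0$, let $\hat y=(u/a,1/a)\in\mathbb{R}^{D+1}$. Say that block $i$ is \emph{tight} for $\xi\in\mathbb{R}^{D+1}$ if $|\sigma_i-\ip{\hat y}\xi|\le1$ for some such $y$ made from block $i$.

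\begin{lemma}
\label{lem:generic}
With probability at least $1-1/P$ over $\sigma$, every $\xi$ has at most $r$ tight blocks.
\end{lemma}
\begin{proof}
Fix $2D+2$ stored vectors with $a\ne0$, made from distinct blocks. Among their vectors $\hat y$, choose a basis of their span with maximum volume. It has at most $D+1$ members. By Cramer's rule, each remaining $\hat y$ is a combination of the basis with coefficients in $[-1,1]$. These choices do not depend on $\sigma$.

Suppose all $2D+2$ vectors witness tightness for one $\xi$. For each vector outside the basis, its $\sigma_i$ is then within $D+2$ of the corresponding combination of the $\sigma$ values of the basis. Conditional on those values, at least $D+1$ independent variables $\sigma_i$ must each fall in a set of at most $2D+5$ integers. This has probability at most $((2D+5)/\Gamma)^{D+1}$. A union bound over at most $N^{2D+2}$ choices gives failure probability at most
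\[
\left(\frac{(2D+5)N^2}{\Gamma}\right)^{D+1}=\left(\frac{2D+5}{5(2D+1)P}\right)^{D+1}\le\frac1P.\qedhere
\]
\end{proof}

Fix $\sigma$ with this property. Consider a call with vector $(\alpha q,\theta)$, where $\alpha\ne0$, whose answer is nonempty and has lowest score $\zeta$. Associate with it the vector $\xi=(-\theta/\alpha,\zeta/\alpha)$. Let $\mathcal T(\Pi)$ be the set of blocks that are tight for some call of $\Pi$. There are at most $K$ calls, so $|\mathcal T(\Pi)|\le Kr$.

\begin{lemma}
\label{lem:tight}
If $G_p$ holds and $p$ is sensitive, then $i_p\in\mathcal T(\Pi_p)$.
\end{lemma}
\begin{proof}
Consider the first call whose answer changes when $z_p$ is flipped. Only vectors made from block $i_p$ change their scores, and none of them is in the original answer. So one of them, $y=(ax,u)$, moves from behind the last vector of that answer to ahead of it. Since ties are broken by a fixed ordering, its score changes, and so $\alpha a\ne0$.

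The score of $y$ is $\alpha as+\ip u\theta$, where $s=\ip xq$. It passes from at most $\zeta$ to at least $\zeta$ as $s$ moves from one of $\sigma_{i_p}-1$ and $\sigma_{i_p}$ to the other. It equals $\zeta$ exactly at $s=\ip{\hat y}\xi$. Hence $|\sigma_{i_p}-\ip{\hat y}\xi|\le1$ and $i_p\in\mathcal T(\Pi)$. Finally, $\Pi=\Pi_p$ on $G_p$.
\end{proof}

Condition further on $(i_{p'},z_{p'})$ for all $p'\ne p$. This determines $\Pi_p$ and leaves $i_p$ uniform. Let $\eta_p$ be the conditional probability of $G_p$, and let $\nu_p\in[0,1]$ be the fraction of the blocks of part $p$ that lie in $\mathcal T(\Pi_p)$. By Lemma~\ref{lem:tight}, the conditional probability that $p$ is sensitive is at most
\[
(1-\eta_p)+\nu_p\le2(1-\eta_p)+\eta_p\nu_p .
\]
Average over the other parts and sum over $p$. Since $\Pi_p=\Pi$ on $G_p$, the expected number of sensitive parts, given $\sigma$ and the random bits of the scheme, is at most
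\[
2\,\Ex\sum_p\mathbf 1[G_p\text{ fails}]+\Ex\sum_p\mathbf 1[G_p]\,\nu_p\le2K+\frac{\Ex|\mathcal T(\Pi)|}r\le3K.
\]
The values of $\sigma$ excluded by Lemma~\ref{lem:generic} contribute at most $P\cdot(1/P)=1$ to $I$. Equation~\ref{eq:first} gives $K\ge1$, so $I\le3K+1\le4K$. With Equation~\ref{eq:Ilower}, this yields $K\ge B\kappa/3200=\Omega(K^*)$ and proves Theorem~\ref{thm:optimal}(b). \qed

\end{document}
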